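# Topology and Dimension of Policy Models for Stationary Control in Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal memoryless policies of partially observable Markov decision processes (POMDPs) need little randomization, so they fit into policy models of low dimension. Such a model can nevertheless create local optima and barriers that the original problem does not have. We prove a Lefschetz-type theorem that says when this is excluded. For softmax policies over an action embedding, we give a necessary and sufficient condition for preserving the homology of all reward superlevel sets up to degree $j\ge1$, in all POMDPs where a sensor state arises from at most $k$ world states. The condition depends only on $k+j$, and the least embedding dimension is exactly $2(k+j)$ for every sufficiently large action set. For general noisy sensors and many actions, we also determine the least dimension of an exponential policy model that always contains an optimal policy.

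**Keywords:** POMDP, memoryless stochastic policy, exponential family, optimization landscape, neighborly polytope, Morse theory

## 1. Introduction

An agent in a partially observable Markov decision process (POMDP) acts on sensor states that may be compatible with several world states. If it has no memory, its policy is a stochastic map from sensor states to actions. These maps form a polytope of high dimension. Learning therefore usually takes place in a parametric model, by small changes of the parameter.

Montúfar, Ghazi-Zahedi and Ay (2015) proposed choosing this model from the sensor alone, before the dynamics and the reward are known. They bounded the stochasticity of optimal policies and, building on Ay et al. (2013), used neighborly exponential families to represent all policies within the bound. The bound was sharpened by Montúfar and Rauh (2017) and Montúfar et al. (2019). These guarantees say that an optimum is present in the model. They leave open whether the reduction obstructs the search for it.

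The reward of a POMDP can have many local optima already on the full polytope. Its critical points and value functions have been studied by Müller and Montúfar (2022), Dressler et al. (2022) and Anderson and Montúfar (2026). The most one can ask of a model chosen in advance is that it reproduce this landscape without adding to it. Existing guarantees for restricted models mostly concern full observability. They rest on closure under policy improvement (Bhandari and Russo, 2019), on small approximation error (Agarwal et al., 2021), or on features that respect the order of the rewards (Mei et al., 2023). Zeng et al. (2023) proved that superlevel sets in ergodic MDPs are connected for tabular policies and for overparametrized networks.

We show that small models can reproduce the landscape of every POMDP with a given sensor. We attach to each exponential model an integer, its *depth*, which combines neighborliness with a curvature condition. If the depth exceeds the ambiguity $k$ of the sensor by $j$, the model preserves the homology of all superlevel sets up to degree $j$. For action embeddings the converse holds as well. In particular, $2k+2$ parameters per sensor state preserve all peaks and barriers, and no smaller embedding does when there are many actions. The exponential families proposed by Montúfar et al. (2015) satisfy the curvature condition. With many actions, almost all perturbations of their cyclic embedding violate it.

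Our argument is modeled on the Morse-theoretic proof of the Lefschetz hyperplane theorem by Andreotti and Frankel (1959). The model supplies many directions in which it does not bend the reward downward. Perceptual aliasing can spoil at most $k-1$ of them, and the remaining ones force every new critical point to be a saddle. For linear rewards the question is close to the theory of tight submanifolds (Kuiper, 1984).

Section 2 fixes notation and poses the problem, and Section 3 introduces depth. Section 4 contains the main theorems. Section 5 constructs models and bounds their dimension for a given sensor, and Section 6 concludes. The topological tools and the proof of the dimension bounds are in Appendices A and B.

## 2. Partially observable Markov decision processes and policy models

A POMDP $(W,S,A,\alpha,\beta,R)$ has finite sets of world states, sensor states and actions, a transition kernel $\alpha(w'|w,a)$, a sensor kernel $\beta(s|w)$ with no zero column $\beta(s|\cdot)$, and a reward $R(w,a)$. The *ambiguity* of $X\subseteq S$ is
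$$k(X)=|\{w\in W:\beta(s|w)>0\text{ for some }s\in X\}|.$$

Stationary policies $\pi(a|s)$ form the polytope $\Delta=\Delta_{S,A}$. For $B\subseteq S\times A$ with nonempty rows $B_s\subseteq A$, let $\Delta_B$ be the face of policies supported in $B$. Let $C_m$ be the union of the faces of dimension at most $m$, that is, of those with $|B|\le |S|+m$.

We assume throughout that each policy induces a unique stationary world state distribution $p^\pi(w)$. With $p^\pi(a|w)=\sum_s\beta(s|w)\pi(a|s)$, the average reward is the continuous rational function
$$\mathcal R(\pi)=\sum_{w,a}p^\pi(w)\,p^\pi(a|w)\,R(w,a).$$
Discounted rewards are included. Up to the factor $1-\gamma$, the discounted reward with start distribution $\mu$ is the average reward for the kernel $\gamma\alpha+(1-\gamma)\mu$.

Let $h$ solve the Poisson equation $\sum_ap^\pi(a|w)Q^\pi(w,a)=h(w)+\mathcal R(\pi)$, where $Q^\pi(w,a)=R(w,a)+\sum_{w'}\alpha(w'|w,a)h(w')$. Averaging $Q^\pi-h$ under the stationary distribution of another policy $\pi'$ gives the standard performance difference identity
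$$\mathcal R(\pi')-\mathcal R(\pi)=\sum_wp^{\pi'}(w)\Big[\sum_{s,a}\beta(s|w)\big(\pi'(a|s)-\pi(a|s)\big)Q^\pi(w,a)\Big].\tag{1}$$

A *policy model* is a continuous map $\mathbb R^d\to\Delta$, $\theta\mapsto\pi_\theta$. Homology and cohomology have coefficients in an arbitrary fixed field.

**Definition 1.** A model is *$j$-faithful* for a POMDP if, for every $c\in\mathbb R$, the map
$$\{\theta\in\mathbb R^d:\mathcal R(\pi_\theta)>c\}\longrightarrow\{\pi\in\Delta:\mathcal R(\pi)>c\}$$
induces isomorphisms on $H_i$ for $i<j$ and a surjection on $H_j$.

A $0$-faithful model meets every component of every superlevel set, so its closure contains an optimal policy. In a $1$-faithful model, moreover, two parameters can be joined by a path of reward above $c$ exactly when their policies can be so joined in $\Delta$. The components then appear and merge at the same reward levels on both sides. Larger $j$ gives the corresponding statement for higher-dimensional cycles.

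**Example 2.** Take one world state, one sensor state, $A=\{1,2,3,4\}$, and $\pi_\theta(a)\propto\exp(\theta_1a+\theta_2a^2)$. The closure of this model contains every deterministic policy. Let $R=(2,0,1,0)$. Near the policy $\delta_3$ the exponent is concave in $a$, so $\pi(1)\pi(3)\le\pi(2)^2$ and hence $\pi(1)\le\pi(2)/2$. Thus $\mathcal R(\pi)-1=\pi(1)-\pi(2)-\pi(4)$ is negative there, except at $\delta_3$. The model has given a linear objective a suboptimal strict local maximum.

## 3. Faithfulness in terms of cells and curvature

An *exponential model* is given by a linear space $T\subseteq\mathbb R^{S\times A}$ that contains all functions of $s$ alone. Its policies are $\pi(a|s)\propto\exp q(s,a)$ with $q\in T$, and its dimension is $d=\dim T-|S|$. We parametrize it by a basis of $T$ modulo functions of $s$, and write $\mathcal M$ for its closure.

We use the standard description of closures of exponential families (Barndorff-Nielsen, 1978; Rauh et al., 2011). It applies after identifying a policy with a product distribution on $A^S$.

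- The set $\mathcal M$ is homeomorphic to a $d$-dimensional polytope. The relatively open faces correspond to the *cells* of $\mathcal M$, which are the sets of its policies with a common support. The interior corresponds to $\{\pi_\theta\}$.
- A set $B$ with nonempty rows is the support of a cell if and only if some $q\in T$ is zero on $B$ and positive elsewhere.
- The cell of a policy $\pi\in\mathcal M$ with support $B$ is parametrized diffeomorphically by $\pi^v(a|s)\propto\pi(a|s)e^{v(s,a)}$, where $v$ ranges over
$$T_\pi=\Big\{v\in T|_B:\sum_a\pi(a|s)v(s,a)=0\text{ for all }s\Big\}.$$

We call the cell *flat* if $T|_B=\mathbb R^B$. This is equivalent to $\Delta_B\subseteq\mathcal M$.

Faithfulness can be read off from the policies that the model omits. Write $H^i_c$ for cohomology with compact supports. The following is proved in Appendix A, which also lists the properties (H1)–(H4) of $H^i_c$ that we use.

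**Proposition 3.** *An exponential model is $j$-faithful if and only if*
$$H^i_c\big(\{\mathcal R\ge c\}\setminus\mathcal M\big)=0\qquad\text{for all }i\le j\text{ and }c\in\mathbb R.\tag{2}$$

The next notion involves only $T$.

**Definition 4.** An exponential model has *depth at least $n$* if the following hold.

- **(D1)** $C_{n-1}\subseteq\mathcal M$.
- **(D2)** For every $\pi\in\mathcal M$ with support $B$, and every nonzero $u\in\mathbb R^B$ orthogonal to $T|_B$, the quadratic form
$$\Phi_u(v)=\sum_{(s,a)\in B}u(s,a)\,v(s,a)^2$$
is positive semidefinite on some $(n-1)$-dimensional subspace of $T_\pi$.

Condition (D1) is the neighborliness requirement of Montúfar et al. (2015). The forms in (D2) are the second fundamental forms of the cells in $\Delta$.

## 4. Topology of the reward on policy models

We first give a sufficient condition, which allows parameters to be shared within blocks of sensor states. We then prove its converse for action embeddings.

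**Theorem 5 (Sufficiency).** *Let $j\ge0$ and let $S$ be partitioned into blocks $X$. For each block let $T_X\subseteq\mathbb R^{X\times A}$ be an exponential model of depth at least $k(X)+j$. Then $T=\bigoplus_XT_X$ is $j$-faithful for every $\alpha$ and $R$.*

*Proof of Theorem 5.* Suppose first that $p^\pi(w)>0$ for all $\pi$ and $w$. By continuity these numbers have a positive lower bound. Let $Z$ be the union of the faces of $\Delta$ contained in $\mathcal M$, and let $N=\{\mathcal R\ge c\}$. The set $\mathcal M\setminus Z$ is the union of the nonflat cells. The set $\Delta\setminus Z$ is the union of the relative interiors of the faces not contained in $\mathcal M$.

Let $\sigma$ be one of these cells or open faces, with support $B$. Define
$$b_w(\pi)=-\sum_{(s,a)\in B}\beta(s|w)\log\pi(a|s),\qquad b(\pi)=\sum_wp^\pi(w)\,b_w(\pi).\tag{3}$$
On $\sigma$ the function $b$ is smooth and nonnegative, and it tends to infinity at the boundary. Lemma 6 below bounds the number of positive Hessian eigenvalues at the critical points of $\mathcal R+\varepsilon b$. By Lemma 11 it follows that $H^i_c(N\cap\sigma)=0$, for $i<j$ if $\sigma$ is a nonflat cell and for $i\le j$ if $\sigma$ is one of the open faces.

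Adding these pieces in order of dimension and using (H1), we get
$$H^i_c\big((N\cap\mathcal M)\setminus Z\big)=0\quad(i<j),\qquad H^i_c(N\setminus Z)=0\quad(i\le j).$$
The exact sequence
$$H^{i-1}_c\big((N\cap\mathcal M)\setminus Z\big)\to H^i_c(N\setminus\mathcal M)\to H^i_c(N\setminus Z)$$
now gives (2).

For general $\alpha$, mix it with the uniform kernel with a small weight. The stationary distribution is continuous at every transition matrix where it is unique. By compactness of $\Delta$ we therefore obtain strictly positive kernels whose rewards satisfy $\|\mathcal R_l-\mathcal R\|_\infty\le3^{-l}$. The sets $\{\mathcal R_l\ge c-2\cdot3^{-l}\}$ decrease to $N$, so (2) follows from (H2). ∎

**Lemma 6.** *In the setting above, with $p^\pi>0$, let $\varepsilon>0$. At every critical point of $\mathcal R+\varepsilon b$ on $\sigma$, the Hessian has at least $j$ positive eigenvalues if $\sigma$ is a nonflat cell, and at least $j+1$ if $\sigma$ is an open face outside $Z$. For $\varepsilon=0$ the same bounds hold for the number of nonnegative eigenvalues.*

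*Proof of Lemma 6.* An open face is a cell of the model $\mathbb R^{S\times A}$, which splits along the same blocks. In that case $T$ stands for $\mathbb R^{S\times A}$ in the computation below.

Let $\pi$ be a critical point of $f=\mathcal R+\varepsilon b$. Let $Q$ be the action value function of $\pi$ for the reward $R(w,a)+\varepsilon b_w(\pi)$. Identity (1) for this reward gives
$$f(\pi')-f(\pi)=\sum_wp^{\pi'}(w)D_w(\pi'),$$
where
$$D_w(\pi')=\sum_{s,a}\beta(s|w)\big(\pi'(a|s)-\pi(a|s)\big)Q(w,a)+\varepsilon\big(b_w(\pi')-b_w(\pi)\big).$$
Note that $D_w(\pi)=0$. Tangent vectors of $\Delta_B$ have the form $\pi v$ with $\mathbb E_\pi[v|s]=0$. Let $L_w(v)$ be the derivative of $D_w$ at $\pi$ in the direction $\pi v$. There is a vector $u\in\mathbb R^B$ with zero row sums such that
$$\sum_wp^\pi(w)L_w(v)=\langle u,v\rangle$$
for all these $v$.

For $v\in T_\pi$ we have
$$\pi^v=\pi+\pi v+\tfrac12\pi\big(v^2-\mathbb E_\pi[v^2|s]\big)+O(|v|^3).$$
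Let $\dot p_w(v)$ be the linear term of $p^{\pi^v}(w)$, and put $p^\pi(s)=\sum_wp^\pi(w)\beta(s|w)>0$. Then
$$f(\pi^v)-f(\pi)=\langle u,v\rangle+\tfrac12\Phi_u(v)+\frac\varepsilon2\sum_{(s,a)\in B}p^\pi(s)v(s,a)^2+\sum_w\dot p_w(v)L_w(v)+O(|v|^3).\tag{4}$$
Since $\pi$ is critical and $u$ has zero row sums, $u$ is orthogonal to $T|_B$. The same is then true in each block.

Fix a block $X$ and consider the $v\in T_\pi$ supported in $X\times A$. On this space only $k(X)$ of the forms $L_w$ can be nonzero, and they satisfy $\sum_wp^\pi(w)L_w=0$. Their common kernel therefore has codimension at most $k(X)-1$. On the kernel the last sum in (4) vanishes.

If $\sigma$ is a nonflat cell, choose a block in which it is nonflat. By (D2), $\Phi_u$ is positive semidefinite on a subspace of dimension $k(X)+j-1$ in that block. This also holds if $u$ vanishes on the block, because (D2), applied to any nonzero orthogonal vector, shows that a subspace of this dimension exists. Its intersection with the kernel has dimension at least $j$.

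If $\sigma$ is an open face outside $Z$, then $u=0$. By (D1), its factor in some block $X$ has dimension at least $k(X)+j$. The kernel in that block has dimension at least $j+1$.

In both cases the quadratic part of (4) is positive definite on the resulting subspace when $\varepsilon>0$, and positive semidefinite when $\varepsilon=0$. ∎

An *action embedding* $F\colon A\to\mathbb R^d$ defines the softmax model $\pi_\theta(a|s)\propto\exp(\theta_s^\top F(a))$, with one parameter vector for each sensor state. We assume that $F(A)$ affinely spans $\mathbb R^d$. The depth of $F$ is that of the model $T=\operatorname{span}\{1,F_1,\dots,F_d\}\subseteq\mathbb R^A$ for a single sensor state.

**Theorem 7 (Characterization).** *For an action embedding $F$ and integers $k,j\ge1$, the following are equivalent.*

1. *The softmax model is $j$-faithful for every POMDP whose sensor states each have ambiguity at most $k$.*
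2. *It is $j$-faithful for every POMDP with $k$ world states and one sensor state.*
3. *$F$ has depth at least $k+j$.*

*The least dimension of such an embedding is $\min\{2(k+j),\,|A|-1\}$.*

*Proof of Theorem 7.* Theorem 5 with singleton blocks gives $3\Rightarrow1$, and $1\Rightarrow2$ is immediate. Assume 2. Put $n=k+j$, and let $\mathcal M\subseteq\Delta_A$ be the closure of the model for one sensor state.

*Step 1: aliasing imposes $k-1$ equations.* Let $r\colon\Delta_A\to\mathbb R$ and $G\colon\Delta_A\to\mathbb R^{k-1}$ be affine. Identify $\mathbb R^{k-1}$ isometrically with the zero-sum vectors in $\mathbb R^W$, and put $g(w,a)=G(\delta_a)_w$. For small $\eta>0$ and any $\lambda>0$, define
$$\alpha(w'|w,a)=\tfrac1k+\eta\,g(w',a),\qquad R(w,a)=r(\delta_a)-\tfrac\lambda\eta\,g(w,a).$$
Then $p^\pi=\frac1k+\eta\,G(\pi)$ and $\mathcal R(\pi)=r(\pi)-\lambda|G(\pi)|^2$. Letting $\lambda\to\infty$ in (2) and using (H2), we obtain
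$$H^i_c\big(\{r\ge0,\ G=0\}\setminus\mathcal M\big)=0\qquad(i\le j).\tag{5}$$

*Step 2: each degree of homology gives one more equation.* We use a device familiar from the Fourier–Sato transform (Kashiwara and Schapira, 1990). Let $L\colon\Delta_A\to\mathbb R^{j-1}$ be affine, and put
$$\Gamma=\{(x,t)\in(\Delta_A\setminus\mathcal M)\times\mathbb R^{j-1}:G(x)=0,\ r(x)+t^\top L(x)\ge0\}.$$
The fibers over $t$ have the form (5), so $H_c^i(\Gamma)=0$ for $i\le j$ by (H3). On the open part where $L(x)\ne0$, the nonempty fibers over $x$ are closed half-spaces. By (H3) and (H4) that part has no compactly supported cohomology. Its complement is $(K\setminus\mathcal M)\times\mathbb R^{j-1}$, where $K=\{r\ge0,\,G=0,\,L=0\}$.

By (H1) and (H4), $H^i_c(K\setminus\mathcal M)=0$ for $i\le1$. Hence $H^0(K)\to H^0(K\cap\mathcal M)$ is an isomorphism. As $K$ is convex, we have shown:

> $(*)$ Every nonempty subset of $\Delta_A$ defined by one affine inequality and at most $n-2$ affine equations meets $\mathcal M$ in a nonempty connected set.

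*Step 3: (D1).* Let $\pi$ have support $B$ with $|B|\le n$. Use the inequality to force the mass outside $B$ to vanish. If $|B|<n$, the equations can single out $\pi$, so $\pi\in\mathcal M$. If $|B|=n$, fixing $n-2$ coordinates leaves a segment through $\pi$. Its endpoints have smaller support and so lie in $\mathcal M$. By connectedness the whole segment does.

*Step 4: (D2).* Suppose (D2) fails for $\pi$, $B$ and $u$. Diagonalize $\Phi_u$ on $T_\pi$ with respect to the inner product $\mathbb E_\pi[vv']$. Let $v_1,\dots,v_l$ be the basis vectors with nonnegative eigenvalues, so that $l\le n-2$. Extend them by zero outside $B$. Put $\rho=u/\pi$ on $B$ and $\rho=-1$ elsewhere, and let
$$K_c=\{x\in\Delta_A:\mathbb E_x\rho\ge c,\ \mathbb E_xv_1=\dots=\mathbb E_xv_l=0\}.$$
We have $\pi\in K_0$. Since $u\perp T|_B$, the policy $\pi(1+\eta\rho)$ lies in $K_c$ for small $\eta>0$, with $c=\eta\,\mathbb E_\pi\rho^2>0$. By $(*)$ applied to this $K_c$, the set $K_0\cap\mathcal M$ contains a point other than $\pi$.

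Now let $x\in K_0\cap\mathcal M$ be close to $\pi$, with mass $z$ outside $B$. Conditioning on $B$ maps every $\pi_\theta$ into the cell of $\pi$. By continuity it maps $x$ to $\pi^v$ for some small $v\in T_\pi$. The equations give $\mathbb E_\pi[vv_i]=O(|v|^2)$ for all $i$. Hence, for some constant $\kappa>0$,
$$\mathbb E_{\pi^v}\rho=\tfrac12\Phi_u(v)+O(|v|^3)\le-\kappa|v|^2.$$
Then $0\le\mathbb E_x\rho\le-(1-z)\kappa|v|^2-z$, which forces $x=\pi$. So $\pi$ is isolated in $K_0\cap\mathcal M$, contradicting $(*)$.

*Step 5: the dimension.* The full model $\mathbb R^A$ has every depth, and Section 5 gives depth at least $n$ with $d\le 2n$. Conversely, suppose the depth is at least $n$ and $d<|A|-1$. Some nonzero $u\perp T$ is supported on at most $d+2$ actions, and its entries sum to zero. If it had at most $n$ positive entries, (D1) would give a $q\in T$ that is zero on these and positive elsewhere. Then $\langle u,q\rangle<0$, which is impossible. The same applies to $-u$, so $d+2\ge2n+2$. ∎

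For generic rewards the correspondence holds for individual local maximizers.

**Theorem 8 (Local maxima).** *Assume the hypotheses of Theorem 5 with $j\ge1$ and $\mathcal M\ne\Delta$. Suppose that $\beta$ has rank $|S|$ and that $p^\pi>0$ for all $\pi$. For almost every $R\in\mathbb R^{W\times A}$, the local maximizers of $\mathcal R$ on $\mathcal M$ are exactly its local maximizers on $\Delta$. Moreover, every critical point of $\theta\mapsto\mathcal R(\pi_\theta)$ has at least $j$ positive Hessian eigenvalues.*

*Proof of Theorem 8.* The map $\pi\mapsto(p^\pi(w)p^\pi(a|w))_{w,a}$ has a smooth left inverse, so it is an immersion. By Sard's theorem, for almost every $R$ the function $\mathcal R$ has only nondegenerate critical points on each cell of $\mathcal M$ and each open face of $\Delta$. The last claim follows from Lemma 6 with $\varepsilon=0$.

There are only countably many local maximizers on $\mathcal M$ or on $\Delta$. Let $\pi$ be one, with value $c$, on either space. All nearby points of that space with reward at least $c$ are also local maximizers. A connected metric space with more than one point has uncountably many points in every ball. Hence $\{\pi\}$ is a component of the closed superlevel set in that space.

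The set $\{\mathcal R\ge c\}\subseteq\Delta$ is semialgebraic, so it has finitely many components. By (2), each of them meets $\mathcal M$ in a nonempty connected set. Thus a local maximizer on $\Delta$ belongs to $\mathcal M$. If $\pi$ is a local maximizer on $\mathcal M$, its component $K$ in $\{\mathcal R\ge c\}$ satisfies $K\cap\mathcal M=\{\pi\}$. A point of $K$ with larger reward would give a component at a higher level that misses $\mathcal M$. So $\mathcal R=c$ on $K$. Since $K$ is open in $\{\mathcal R\ge c\}$, the policy $\pi$ is a local maximizer on $\Delta$. ∎

**Remark 9.**

- By Theorem 7, ambiguity and homological degree are interchangeable. An embedding is $1$-faithful for all POMDPs of ambiguity at most $k$ if and only if it is $k$-faithful for all bandits, that is, for $|W|=|S|=1$. The higher homology of bandit problems thus decides whether the model creates barriers under partial observability.
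- A controller with a finite memory set $Y$ is a stationary policy for world states $W\times Y$, sensor states $S\times Y$ and actions $A\times Y$. The ambiguities are unchanged. For discounted rewards we obtain $j$-faithful models whose dimension is linear in $|Y|$, whereas the full parametrization is quadratic.
- These results concern the shape of the objective. They do not bound the running time of gradient ascent, or exclude its convergence to a boundary point that is not a local maximizer.

## 5. Application to constructing faithful policy models

Condition (D2) can be verified with squares. Suppose that $V\subseteq T|_B$ is a subspace with $v^2\in T|_B$ for all $v\in V$. Then every $\Phi_u$ vanishes on $V\cap T_\pi$, and
$$\dim(V\cap T_\pi)\ge\dim V-|S|.\tag{6}$$
This criterion was suggested by stochastic localization (Eldan, 2013), where linear tilts of a measure accumulate into a quadratic exponent. It shows that the two exponential families that Montúfar et al. (2015) designed to contain $C_m$ have depth at least $m+1$.

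**Cyclic models.** Choose distinct numbers $t(s,a)$, and let $T$ be spanned by the functions of $s$ and by $t,t^2,\dots,t^{2(|S|+m)}$. If $|B|\le|S|+m$, the polynomial $\prod_{(s,a)\in B}(t-t(s,a))^2$ shows that $B$ supports a cell. That cell is flat by interpolation, which gives (D1). A nonflat cell has $|B|>2(|S|+m)+1$. On it, the polynomials of degree at most $|S|+m$ form a space $V$ of dimension $|S|+m+1$, and (6) gives (D2).

In particular, $F(a)=(t_a,\dots,t_a^{2n})$ has depth at least $n$. By Theorem 5, the model
$$\pi_\theta(a|s)\propto\exp\sum_{i=1}^{2(k(\{s\})+j)}\theta_{s,i}\,t_a^i$$
is $j$-faithful. For a deterministic sensor it has $2|W|+2j|S|$ parameters. For an arbitrary sensor, the single block $X=S$ gives a $j$-faithful model with $2(|S|+|W|+j-1)$ parameters.

**Interaction models.** Identify $S\times A$ with a subset of a binary cube. Let $T$ be spanned by the functions of $s$ and the functions of at most $\ell$ coordinates, where $2^\ell-1\ge|S|+m$. Kahle (2010) proved that any $2^\ell-1$ points of the cube span a simplex face of the corresponding marginal polytope. This gives (D1).

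For (D2), extend $u$ by zero to the cube. Let $I$ be a smallest set of coordinates at which $u$ has a nonzero Fourier coefficient. Then $|I|>\ell$. The marginal of $u$ on $I$ is a nonzero multiple of the parity function, so $B$ projects onto $\{0,1\}^I$. The functions of $\ell$ fixed coordinates in $I$ therefore give a space $V$ of dimension $2^\ell$ that is closed under squaring, and (6) applies.

For binary action vectors, interactions of order $\ell$ at each sensor state are thus $j$-faithful whenever $k+j\le2^\ell-1$. For instance, fully visible Boltzmann machines are $1$-faithful up to ambiguity two.

**Mixtures of deterministic policies.** Following Ay et al. (2013), let $\pi_\theta(a|s)=\sum_{f\in A^S}p_\theta(f)\,\delta_{f(s)}(a)$. Regard $f$ as an action in a POMDP with one sensor state, with transitions $\sum_s\beta(s|w)\alpha(\cdot|w,f(s))$ and rewards averaged in the same way. The cyclic family $p_\theta$ of degree $2(|W|+j)$ is $j$-faithful for this POMDP.

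The linear map $\Delta_{A^S}\to\Delta_{S,A}$ preserves the reward and has convex fibers. Product distributions give a continuous section. The map is therefore a homotopy equivalence between corresponding superlevel sets. So **$2(|W|+j)$ parameters give a $j$-faithful model for all $\alpha$, $\beta$ and $R$, whatever the numbers of sensor states and actions.** Evaluating this model may require a sum over $A^S$.

**Generic embeddings.** Let $|A|\ge\binom{d+2}2$ and $d\ge2$. For almost every $F$, no nonzero polynomial of degree at most two vanishes on $F(A)$. There is then a $u\perp T$ with $\sum_au(a)F(a)F(a)^\top=-\mathrm{Id}$. The form $\Phi_u$ is negative definite, so the model is not $1$-faithful even for bandits. This includes almost all small perturbations of a cyclic embedding, although these remain neighborly.

For almost every embedding into the unit sphere, the only quadratic relation is $|F|^2=1$. Every traceless symmetric matrix then arises from some $u\perp T$, including $\operatorname{diag}(d-1,-1,\dots,-1)$. The depth is therefore less than three, and $1$-faithfulness fails for some POMDP with two aliased states.

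**The least dimension for a given sensor.** Join $w$ and $s$ when $\beta(s|w)>0$. Let $\nu$ be the number of connected components of this bipartite graph, and put $m=|W|-\nu$. Let $d_j(\beta)$ be the least dimension of an exponential model, with arbitrary parameter sharing, that is $j$-faithful for all $\alpha$ and $R$. Sensor states with proportional columns can be merged without changing the attainable kernels $p^\pi(a|w)$, so we exclude them.

**Theorem 10 (Dimension).** *Suppose that no two columns of $\beta$ are proportional and that $|A|\ge3|S|+2(m+j)$. Then*
$$d_0(\beta)=|S|+2m+1.$$
*This is also the least dimension of an exponential model whose closure contains an optimal policy for all $\alpha$ and $R$. Furthermore,*
$$|S|+2(m+j)+1\ \le\ d_j(\beta)\ \le\ 2(|S|+|W|+j-1).$$

The proof is in Appendix B. The two bounds differ by $|S|+2\nu-3\le3(|S|-1)$.

## 6. Conclusions

A small policy model can retain the peaks, barriers and higher topology of the reward, as well as its optimum. For action embeddings, depth determines exactly how much is retained. Each additional aliased world state costs two dimensions, and so does each additional degree of homology. The cyclic and interaction models have the required depth because they contain many squares, a property that neighborliness alone does not provide.

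For models with shared parameters we have determined $d_0(\beta)$ exactly, and $d_j(\beta)$ for $j\ge1$ up to $3(|S|-1)$. Closing this gap remains open. So does the design of efficient local methods that exploit the absence of additional barriers.

## Appendix A. The topological tools

We use the following properties of compactly supported sheaf cohomology on locally compact Hausdorff spaces (Iversen, 1986).

- **(H1)** For closed $Y'\subseteq Y$ there is a long exact sequence
$$\cdots\to H^i_c(Y\setminus Y')\to H^i_c(Y)\to H^i_c(Y')\to H^{i+1}_c(Y\setminus Y')\to\cdots.$$
If $Y$ is compact, $H^i_c(Y\setminus Y')$ is the Čech cohomology of the pair $(Y,Y')$.
- **(H2)** $H^i_c$ takes decreasing intersections of closed sets, and increasing unions of open sets, to direct limits.
- **(H3)** If all fibers of a continuous map have $H^i_c=0$ for $i\le j$, so does its domain. This follows from the Leray spectral sequence with compact supports.
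- **(H4)** We have $H_c^{i+e}(Y\times\mathbb R^e)=H^i_c(Y)$. A closed half-space has $H^i_c=0$ for all $i$. A nonempty open subset of $\mathbb R^e$ has $H^e_c\ne0$.

*Proof of Proposition 3.* Let $P_c$ be the pair $(\{\mathcal R>c\},\{\mathcal R>c\}\cap\mathcal M)$, and let $\bar P_c$ be the compact pair defined with $\ge$. Both members of $P_c$ are homeomorphic to open subsets of polytopes, so they are topological manifolds with boundary. The second is homotopy equivalent to its manifold interior, which is the superlevel set in parameter space. Thus $j$-faithfulness means that $H_i(P_c)=0$ for all $c$ and $i\le j$. For these pairs, Čech cohomology is dual to singular homology.

For $c'<c$ we have $P_c\subseteq\bar P_c\subseteq P_{c'}\subseteq\bar P_{c'}$. If all $H_i(P_{c'})$ vanish, the maps $\check H^i(\bar P_{c'})\to\check H^i(\bar P_c)$ are zero. Letting $c'\uparrow c$ and using (H2) gives $\check H^i(\bar P_c)=0$, which is (2).

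Conversely, if all $\check H^i(\bar P_c)$ vanish, duality shows that the maps $H_i(P_c)\to H_i(P_{c'})$ are zero. Every class in $H_i(P_{c'})$ has a compactly supported representative and so comes from some $c>c'$. Hence $H_i(P_{c'})=0$. ∎

The next lemma avoids any analysis of the singular boundary of a cell. A logarithmic perturbation serves a similar purpose in the open embedding theorem of Schmid and Vilonen (*Invent. Math.* 124, 1996).

**Lemma 11.** *Let $f,b\colon\mathbb R^e\to\mathbb R$ be smooth, with $f$ bounded, $b\ge0$, and $b\to\infty$ at infinity. Suppose that, for every $\varepsilon>0$, each critical point of $f+\varepsilon b$ has at least $j$ positive Hessian eigenvalues. Then $H^i_c(\{f\ge c\})=0$ for all $c$ and $i<j$.*

*Proof of Lemma 11.* Let $c_1<c_2$ be regular values of $g=f+\varepsilon b$. The set $\{c_1\le g\le c_2\}$ is a compact manifold with boundary. Make $g$ a Morse function by a $C^2$-small perturbation in its interior. By compactness the eigenvalue bound persists.

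Morse theory for $-g$ (Milnor, 1963) shows that this manifold is obtained, up to homotopy, from $\{g=c_2\}$ by attaching cells of dimension at least $j$. Hence $H^i_c(\{c_1\le g<c_2\})=0$ for $i<j$. Letting $c_2\to\infty$ gives $H^i_c(\{g\ge c_1\})=0$ for $i<j$.

By Sard's theorem we can choose $\varepsilon_l\downarrow0$ and $c_l\uparrow c$ so that $c_l$ is a regular value of $f+\varepsilon_lb$. The closed sets $\{f+\varepsilon_lb\ge c_l\}$ decrease to $\{f\ge c\}$, and (H2) finishes the proof. ∎

## Appendix B. Optimality of the dimension

We use Theorem 2.6 of Matschke et al. (2011). In our notation it provides numbers $t(s,a)$ such that the exponential model
$$\pi(a|s)\propto\exp\big(\theta_st+\vartheta_2t^2+\dots+\vartheta_{2m+2}t^{2m+2}\big),\qquad t=t(s,a),$$
has $C_m$ in its closure. This model has $|S|+2m+1$ parameters. Their matching lower bound assumes that the whole skeleton is preserved, whereas a given sensor forces only some faces. Step 3 below is a direct version, for these faces, of the obstruction used by them and by Sanyal (2009).

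*Proof of Theorem 10.* The upper bound on $d_j$ is given by the cyclic model with one block.

*Step 1: the upper bound on $d_0$.* We apply the argument of Montúfar and Rauh (2017) to each connected component of the graph. Fix $\pi$, and let $X$ be the sensor states of a component. The rows $\pi'(\cdot|s)$ with $s\in X$ determine $k(X)$ of the brackets in (1). Set all but one of these brackets to zero, and maximize the last at a vertex of the resulting polytope. The maximum is nonnegative because $\pi$ is feasible. The vertex lies in a face of $\Delta_{X,A}$ of dimension at most $k(X)-1$.

Doing this in every component gives $\pi'\in C_m$. By (1), the reward is at least $\mathcal R(\pi)$ on the segment from $\pi$ to $\pi'$. Hence every model whose closure contains $C_m$ is $0$-faithful, and $d_0\le|S|+2m+1$.

*Step 2: faces that a faithful model must contain.* Choose a spanning forest of the graph, and let $W_s\subseteq W$ be the neighbors of $s$ in it. Then $\sum_s|W_s|=|S|+m$. Let $\Lambda_s\subseteq\mathbb R^W$ be the space of zero-sum vectors supported in $W_s$. These spaces span the $m$-dimensional space of vectors with zero sum on each component. Their dimensions add up to $m$, so their sum is direct.

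Fix $s_0\in S$. Put $n_{s_0}=|W_{s_0}|+j$ and $n_s=|W_s|$ for $s\ne s_0$. The assumption on $|A|$ lets us choose disjoint sets $A_s\subseteq A$ with $|A_s|=2n_s+1$. We claim that, for a model that is $j$-faithful for all $\alpha$ and $R$, the closure $\mathcal M$ contains every $\pi$ whose support $B$ satisfies $B_s\subseteq A_s$ and $|B_s|\le n_s$.

We use induction on $i=\max\{0,|B_{s_0}|-|W_{s_0}|\}\le j$. Choose affine maps $G_s\colon\Delta_{B_s}\to\Lambda_s$ whose zero sets are given by fixing $\min\{|B_s|,|W_s|\}-1$ coordinates at their values under $\pi$. Then
$$P=\{\pi'\in\Delta_B:G_s(\pi'(\cdot|s))=0\text{ for all }s\}$$
is an $i$-dimensional simplex containing $\pi$. Its relative boundary is empty if $i=0$, and lies in $\mathcal M$ by induction otherwise. We construct a POMDP whose set of optimal policies is $P$.

Write $\beta_s=\beta(s|\cdot)$, $y_s=\beta_s/\|\beta_s\|_2$ and $\bar y(w)=\sum_s\beta_s(w)y_s(w)$. For $a\in B_s$, let $g(w,a)=G_s(\delta_a)_w/\beta_s(w)$ if $w\in W_s$, and $g(w,a)=0$ otherwise. For small $\eta>0$ define
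$$R(w,a)=\begin{cases}\frac12-\eta\bar y(w)+\eta y_s(w)+\eta^2g(w,a),&a\in B_s,\\[2pt]\frac12-\eta\bar y(w),&a\notin\bigcup_sB_s.\end{cases}$$
With probability $R(w,a)$ the world moves to a uniformly random state, and otherwise it stays at $w$. Put $x_w(\pi')=\sum_ap^{\pi'}(a|w)R(w,a)$. Then $p^{\pi'}(w)\propto1/x_w(\pi')$, so $\mathcal R(\pi')$ is the harmonic mean of the numbers $x_w(\pi')$.

Their sum is $\sum_{s,a}\pi'(a|s)\langle\beta_s,R(\cdot,a)\rangle$. After subtracting a term that depends only on $s$ and dividing by $\eta$, the coefficient of $\pi'(a|s)$ is

- $\|\beta_s\|_2$ for $a\in B_s$,
- $\langle\beta_s,y_{s'}\rangle+O(\eta)$ for $a\in B_{s'}$ with $s'\ne s$,
- zero for all other actions.

No two columns are proportional, so the Cauchy–Schwarz inequality is strict. For small $\eta$, the arithmetic mean of the $x_w$ is therefore maximal exactly on $\Delta_B$. On that face,
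$$x_w(\pi')=\tfrac12+\eta^2\sum_sG_s(\pi'(\cdot|s))_w,$$
and the arithmetic mean is $\frac12$. The harmonic mean is at most the arithmetic mean, with equality exactly when all terms agree. Since the sum of the $\Lambda_s$ is direct, $\mathcal R\le\frac12$ with equality exactly on $P$.

By (2), $H^i_c(P\setminus\mathcal M)=0$. The set $P\setminus\mathcal M$ is open in the relative interior of $P$, so it is empty by (H4). This proves the claim. For $j=0$ each $P$ is a point, and we have used only that $\mathcal M$ contains an optimal policy.

*Step 3: counting dimensions.* Suppose that $\dim T\le2\sum_sn_s$. The set $\Omega=\bigcup_s\{s\}\times A_s$ has $2\sum_sn_s+|S|$ elements. The vectors $u\in\mathbb R^\Omega$ orthogonal to $T|_\Omega$ thus form a space of dimension at least $|S|$. They have zero row sums.

The median of each row is an odd continuous function of $u$. The Borsuk–Ulam theorem, applied to the $|S|-1$ differences from the median of row $s_0$, gives a nonzero $u$ whose row medians all agree. After a change of sign we may assume that they are nonpositive. Row $s$ then has at most $n_s$ positive entries.

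Let $B_s$ be the set of these entries if the row is nonzero, and any singleton in $A_s$ otherwise. By Step 2, some $q\in T$ is zero on $B$ and positive elsewhere. The set $B$ contains all positive entries of $u$ and none of the negative ones. Hence $\langle u,q\rangle<0$, a contradiction.

Therefore $\dim T\ge2(|S|+m+j)+1$, that is, $d\ge|S|+2(m+j)+1$. ∎
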